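# The Optimal Sample Complexity of Sequential Transfer with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a generative model must return an $\epsilon$-optimal policy for each of $m$ temporally dependent tasks, and may make $B$ mistakes in expectation. We show that it needs $(\lambda+o(1))\,m\log(m/B)$ queries, where $\lambda$ is the value of a planning problem in which evidence gathered on one task carries over to later ones. First, we prove the lower bound, even for agents that know the law of the tasks. It covers finite Markov chains, hidden Markov models over a continuum of tasks, and drifting tasks. Then, we give an algorithm that is told nothing about the tasks, respects the mistake budget on every task sequence, and attains this bound whenever $B\ge m^{-o(1)}$. For smaller budgets, it is optimal among the agents that are correct on every sequence. Finally, we show that gathering only the evidence that the current task needs can be worse than optimal by an unbounded factor.

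## 1. Introduction

A lifelong reinforcement learning agent should solve later tasks faster than earlier ones (Taylor & Stone, 2009). It can exploit two kinds of regularity: the tasks may come from a restricted family, and their order may be partly predictable.

Tirinzoni et al. (2020) studied both with a generative model. Their tasks follow a Markov chain on $k$ unknown Markov decision processes (MDPs). Their agent learns the chain by a spectral method and discards unlikely successors of the last task. It then runs an elimination algorithm, PTUM, until the remaining candidates share a near-optimal policy.

That work leaves the value of temporal structure undetermined. It has no lower bound, and the agent relies on knowing $k$ and on a rank condition. Moreover, its guarantee for discarding tasks requires the chain to be estimated to accuracy of order $m^{-2}$, while its error bound after $m$ tasks is of order $m^{-1/2}$.

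We address two questions. (1) What is the least number of queries when the law of the task sequence is known? (2) How much more is paid by an agent that knows nothing, and that must remain correct even if the tasks have no regularity at all?

One rule answers both. Before returning a policy, the agent must rule out every recent history of tasks that would make this policy wrong. A history that occurs about $\nu$ times in the agent's life requires log-likelihood evidence of about $\log(1+\nu/B)$. An agent without prior knowledge must count every history as occurring at least once. Evidence from earlier tasks counts, but it has to be collected before the later tasks are seen.

In Section 3, we define $\lambda$ as the cost of the cheapest way to follow this rule, and show that no agent does better. In Section 4, we give an algorithm that attains $\lambda$ without knowing the tasks, their number or their dynamics, and without rank, separation or mixing conditions. Section 6 works out examples. The results are first-order asymptotic and concern queries, not computation.

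## 2. Preliminaries

All tasks share a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a finite reward set $\mathcal U\subset[0,1]$ and a discount factor $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$, $\mathcal X=\mathcal S\times\mathcal A$, $\mathcal Y=\mathcal S\times\mathcal U$ and $d=|\mathcal X||\mathcal Y|$.

A *task* $\theta$ assigns to each pair $x\in\mathcal X$ a law $\theta(x)$ on $\mathcal Y$. The set $\mathbb M\subset[0,1]^d$ of all tasks is compact. A *word* $v=v_{1:t}\in\mathbb M^t$ is a finite sequence of tasks. On tasks and words, $\|\cdot\|$ is the maximum norm.

Policies are deterministic and stationary. We put $g(\theta,\pi)=\|V^*_\theta-V^\pi_\theta\|_\infty$, so $\pi$ is $\epsilon$-optimal for $\theta$ when $g(\theta,\pi)\le\epsilon$. We use the following simulation lemma, proved in Appendix A.

**Lemma 1.** *For all $\theta,\theta'$ and $\pi$,*
$$|g(\theta,\pi)-g(\theta',\pi)|\le\min\Big\{H^2|\mathcal Y|\,\|\theta-\theta'\|,\ \big(2H^3\max_x \mathrm{KL}(\theta(x),\theta'(x))\big)^{1/2}\Big\}.$$

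Set $r_\epsilon=\epsilon/(H^2|\mathcal Y|)$ and $c_\epsilon=2H^3/\epsilon^2$. An optimal policy of $\theta$ is then $\epsilon$-optimal for $\theta'$ if $\|\theta-\theta'\|\le r_\epsilon$, or if all the divergences are at most $1/c_\epsilon$. By Pinsker's inequality, $\max_x\mathrm{KL}(\theta(x),\theta'(x))\ge2\|\theta-\theta'\|^2$.

**Sequential transfer setting.** Tasks $\theta_1,\dots,\theta_m$ arrive in order and do not depend on the agent's behavior. During task $h$, the agent adaptively queries pairs $x$ and receives independent samples from $\theta_h(x)$. It then returns a policy and loses access to the task. A *mistake* is a returned policy that is not $\epsilon$-optimal. We denote by $N$ the total number of queries.

Given a budget $B=B_m>0$, we consider two kinds of agent.

- An *informed* agent knows the law of the task sequence and makes at most $B$ mistakes in expectation under that law.
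- A *safe* agent makes at most $B$ mistakes in expectation on every fixed sequence in $\mathbb M^m$.

With $B=\delta<1$, all $m$ policies are correct with probability at least $1-\delta$. With $B=\delta m$, the average error probability per task is at most $\delta$. We let $m\to\infty$ with $\mathcal S,\mathcal A,\mathcal U,\gamma,\epsilon$ fixed, and assume that
$$\ell:=\log(m/B)\to\infty,\qquad \max\{\log(1/B),0\}/\ell\to\kappa\in[0,1].$$
Thus $\kappa=0$ exactly when $B\ge m^{-o(1)}$.

**Task processes.** Costs are measured under a stationary law $P_m$ of one of two types. Each comes with a limit law $P$ and assigns to every word a *rarity* $\phi(v)\in[0,\infty]$.

- *Fixed laws.* Here $P_m=P$ is any stationary law. We set $\phi(v)=0$ if $v\in\mathbb M^t$ is in the support of $\theta_{1:t}$, and $\phi(v)=\infty$ otherwise.
- *Finite chains.* Here $P_m$ is a stationary Markov chain on a fixed library $\Theta$ of $k$ tasks. Its marginal $\omega_m$ and transition matrix $T_m$ converge to those of a chain $P$. We assume that the limits $\phi_i=\lim\ell^{-1}\log(1/\omega_m(i))$ and $\phi_{ij}=\lim\ell^{-1}\log(1/T_m(i,j))$ exist in $[0,\infty]$. We set $\phi(v)=\phi_{v_1}+\sum_{j<t}\phi_{v_jv_{j+1}}$ on $\Theta^t$, and $\phi=\infty$ elsewhere.

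The second type allows transitions that are rare on the scale of the agent's life. Every sequence of stationary chains on $\Theta$ has a subsequence of this type.

In both cases $\phi$ is lower semicontinuous and vanishes $P$-almost surely. By stationarity, $\phi(v)\ge\phi(v')$ whenever $v'$ is a suffix of $v$.

## 3. The Cost of Sequential Transfer

### 3.1 Evidence Plans

An *allocation* is a vector $n\in(0,\infty)^{\mathcal X}$ of query counts, in units of $\ell$. Its *evidence* against $\theta'$ when the task is $\theta$ is
$$I(n;\theta,\theta')=\sum_x n(x)\,\mathrm{KL}(\theta(x),\theta'(x))\in[0,\infty].$$

**Definition 1 (Plans and rate).** A *plan* of length $L$ is a sequence of measurable maps $w_{1:t}\mapsto(n_t,\pi_t)$, $t\le L$, from words to allocations and policies. It is *valid* if, for $P$-almost every $w$, every $t\le L$ and every $v\in\mathbb M^t$ with $g(v_t,\pi_t)>\epsilon$,
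$$\sum_{j=1}^t I(n_j;w_j,v_j)\ \ge\ \max\{1-\phi(v),\ \kappa\}.\tag{1}$$
Let $\Lambda_L$ be the infimum of $\mathbb E_P\sum_t\|n_t\|_1$ over valid plans. The *rate* is
$$\lambda_\kappa=\lambda_\kappa(\epsilon)=\inf_L\Lambda_L/L.$$

A plan sees the tasks so far but not the future ones, and pays only for certifying its policies.

By Lemma 1, the *default decision* satisfies (1) whatever happened before. It allocates $c_\epsilon$ to every pair and returns an optimal policy of $w_t$. Valid plans can be concatenated, because a word is at least as rare as its suffixes. Hence $\Lambda_L$ is finite and subadditive, and $\Lambda_L/L\to\lambda_\kappa$.

For finite chains, the past can be summarized by $k$ numbers. Put $y_1(j)=\phi_j+I(n_1;w_1,j)$ and
$$y_t(j)=\min_{i\in\Theta}\{y_{t-1}(i)+\phi_{ij}\}+I(n_t;w_t,j).\tag{2}$$
By induction, $y_t(j)$ is the least sum of rarity and evidence over the words ending in $j$. For $\kappa=0$, condition (1) says that $y_t(j)\ge1$ for every $j$ with $g(j,\pi_t)>\epsilon$. So $\lambda_0$ is the optimal average cost of a fully observed control problem with the min-plus dynamics (2).

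### 3.2 Lower Bound

The next assumption is used only for the lower bound.

**Assumption 1.** The task process is one of the following.

- (a) A finite chain, as in Section 2.
- (b) A fixed hidden Markov model. A stationary irreducible chain moves among finitely many modes, and each mode emits tasks from an arbitrary law on $\mathbb M$.
- (c) A fixed stationary Markov chain on a closed set $\Theta\subseteq\mathbb M$. It has a transition density $f$ with respect to a $\sigma$-finite measure, and each set $\{\theta':f(\theta,\theta')>0\}$ is open in $\Theta$.

**Theorem 1.** *Under Assumption 1, informed agents satisfy*
$$\liminf_{m\to\infty}\frac{\mathbb E[N]}{m\ell}\ge\lambda_0,$$
*and safe agents satisfy the same bound with $\lambda_\kappa$ in place of $\lambda_0$. If $B\to0$, both statements hold even when $B$ only bounds the probability of making any mistake.*

The proof, in Appendix A, turns an arbitrary agent into a valid plan. The main obstacle is that the agent's long past may exclude histories that (1) still counts as possible. We show that, once a few tasks have been measured closely, each remaining history can be spliced onto the true past.

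### 3.3 Discussion

For $\Theta\subseteq\mathbb M$, let $\chi_\Theta(\theta)$ be the infimum of $\|n\|_1$ over the pairs $(n,\pi)$ such that $I(n;\theta,\theta')\ge1$ for all $\theta'\in\Theta$ with $g(\theta',\pi)>\epsilon$. This is the characteristic time of a single task known to lie in $\Theta$ (Chernoff, 1959; Degenne & Koolen, 2019).

**Proposition 1.**

1. *If $P$ is fixed and $\theta_{1:t}$ has support $\Theta^t$ for every $t$, then $\lambda_0=\mathbb E_P\,\chi_\Theta(\theta_1)$.*
2. *For every process, $\kappa\lambda_1\le\lambda_\kappa\le\lambda_1=\mathbb E_P\,\chi_{\mathbb M}(\theta_1)$.*
3. *For a finite chain, $\lambda_0\le2H^3\min\{k-1,SA\}/\epsilon^2$. Moreover $\Lambda_L/L-\lambda_\kappa\le SAc/L$, where $c=\max\{c_\epsilon,1/(2\Gamma^2)\}$ and $\Gamma$ is the least distance between two tasks of the library.*

The proof is in Appendix C. By part 1, correlations alone do not lower the rate: some histories must be impossible or rare. By part 2, $\lambda_1$ is the rate of solving every task from scratch. Part 3 gives the cubic dependence on the horizon that Tirinzoni et al. (2020) anticipated, and bounds the error of short plans.

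## 4. Transfer without Prior Knowledge

### 4.1 The TAC Algorithm

Transfer by Audited Counts (TAC) works in blocks of $L$ tasks. It measures a vanishing fraction of the blocks very accurately, and uses them to estimate how often each history occurs. Assume $m\ge3$ and $\ell\ge1$, and set
$$L=\lceil\min\{\ell,\log m\}^{1/4}\rceil,\quad K=\lfloor m/L\rfloor,\quad r=\min\{1/L,r_\epsilon\},\quad q=1/\log^2m,$$
$$\bar n=\lceil L\ell\rceil,\quad J=\lceil1/r\rceil^{dL},\quad \beta=\log\big(3LJ(\ell+1)\big)+dL\log(\bar n+1).$$
Note that $L\to\infty$ and $\beta=o(\ell)$.

The routine $\mathrm{Estimate}(\varrho,\alpha)$ queries each pair $\lceil\log(2d/\alpha)/(2\varrho^2)\rceil$ times. By Hoeffding's inequality, the empirical task is within $\varrho$ of the truth with probability at least $1-\alpha$. To *solve a task from scratch*, we return an optimal policy of $\mathrm{Estimate}(r_\epsilon,B/(3m))$. This takes $O(\ell)$ queries.

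> **Algorithm 1: Transfer by Audited Counts**
>
> **Require:** $m$, $B$, $\epsilon$.
> 1. Start with an empty archive and equal weights on all tables (Step 1).
> 2. For each of the $K$ blocks, toss an independent coin of bias $q$.
>    - On heads, audit the block (Step 4).
>    - On tails, draw a table in proportion to the weights and run Steps 1–3 on each task.
> 3. Solve the remaining tasks from scratch.

**Step 1. Choosing a decision.** On the $t$-th task of a block, query each pair $L$ times and form the empirical task $\bar\theta_t$, which we call a *rough estimate*. A *table* maps each possible $\bar\theta_{1:t}$, $t\le L$, to a policy $\pi_t$ and an allocation $n_t\in\{1/L,2/L,\dots,L\}^{\mathcal X}$. The set $\Sigma$ of tables is finite.

**Step 2. Collecting evidence.** Draw $\lceil\ell n_t(x)\rceil$ fresh *test samples* from each pair $x$, and form their empirical task $\hat\theta_t$.

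**Step 3. Checking whether to transfer.** For $v\in\mathbb M^t$, let $c(v)$ be the number of archived words whose first $t$ tasks are within $2r$ of $v$. Put $\hat\nu(v)=(1+c(v))/q$. Return $\pi_t$ if, for every $v\in\mathbb M^t$ with $g(v_t,\pi_t)>\epsilon$,
$$\ell\sum_{j=1}^tI(n_j;\hat\theta_j,v_j)\ \ge\ \log\Big(1+\frac{\hat\nu(v)}B\Big)+\beta.\tag{3}$$
Otherwise, solve the task from scratch.

**Step 4. Auditing.** On each task of the block, run $\mathrm{Estimate}(r,\min\{B,1\}/(3m^2))$ and return an optimal policy of the estimate. Also draw a rough estimate and $\bar n$ test samples per pair.

These samples determine the number of queries $C(\sigma)$ that each table $\sigma$ would have used on the block with the current archive. Multiply the weight of $\sigma$ by $\exp(-\zeta C(\sigma)/\bar C)$. Here $\zeta=\sqrt{8\log|\Sigma|/K}$, and $\bar C=O(L^2\ell)$ is the largest possible cost of an unaudited block. Finally, add the word of audit estimates to the archive, keeping repetitions.

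### 4.2 Sample Complexity Analysis

**Theorem 2.** *TAC is safe whenever $m\ge3$ and $\ell\ge1$. For every fixed stationary law, and for every finite chain,*
$$\limsup_{m\to\infty}\frac{\mathbb E[N]}{m\ell}\le\inf_{\epsilon'<\epsilon}\lambda_\kappa(\epsilon').$$

The proof is in Appendix B. Safety comes from a harmonic sum. At the $i$-th occurrence of a history, test (3) is fooled with probability at most proportional to $B/i$. The total is logarithmic, and it is absorbed by $\beta$.

The function $\lambda_\kappa(\cdot)$ is non-increasing, so it has at most countably many discontinuities. The two theorems therefore give our main result.

**Corollary 1.** *Under Assumption 1, for all but countably many $\epsilon$, the least expected number of queries of a safe agent is*
$$(\lambda_\kappa+o(1))\,m\log(m/B),$$
*and TAC attains it. If $B\ge m^{-o(1)}$, this is also the least expected number of queries of an informed agent.*

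For example, take a fixed $B=\delta<1$. On any task sequence, all the policies of TAC are $\epsilon$-optimal with probability at least $1-\delta$. If the tasks happen to follow a finite Markov chain, its cost matches, to first order, that of the best agent given the MDPs and the chain.

Correctness on every sequence has a first-order price only when the budget is polynomially small in $m$, or smaller. At $\kappa=1$, it removes the whole first-order benefit of transfer.

## 5. Related Works

The setting is due to Tirinzoni et al. (2020). They build on Brunskill & Li (2013) and Azar et al. (2013), who consider independent tasks from a finite set. Feng et al. (2019) give worst-case limits on the help provided by one approximate model. For sequences of bandit tasks, Azizi et al. (2022) study simple regret with an unknown prior, and Zhou et al. (2023) give prior-dependent guarantees for dependent tasks. We know of no earlier matching bounds for dependent tasks.

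For a single unknown model, exact high-confidence rates go back to Chernoff (1959). They were developed by Nitinawarat et al. (2013) and Garivier & Kaufmann (2016), and by Degenne & Koolen (2019) for problems with several correct answers. Al Marjani & Proutiere (2021) study the MDP case. Our rate reduces to an average of such single-model rates in the situation of Proposition 1(1). Tracking a Markov chain with costly measurements has been formulated as a partially observed control problem (Krishnamurthy, 2012; Zois & Mitra, 2014). Recursion (2) is a controlled version of the Viterbi recursion (Forney, 1973).

Several ingredients of TAC are borrowed. A rough estimate followed by a designed test is the two-stage method of Kiefer & Sacks (1963). Brunskill & Li (2015) use randomly scheduled full exploration to discover new tasks. Learning from audited rounds is label-efficient prediction (Cesa-Bianchi et al., 2005). Matching an informed procedure by using empirical frequencies is the idea of Robbins (1951). The dependence on the number of occurrences, instead of the number of tests, has a precedent in the noisy computation of threshold functions (Feige et al., 1994).

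## 6. Examples

**Evidence may have to be collected early.** Take one state, two actions, $\gamma=0$, Bernoulli rewards and $\epsilon\le0.1$. Describe a task by its two mean rewards. Tasks come in cycles of three phases,
$$(0.9,\ \tfrac12+\tfrac s4),\qquad(\tfrac12,\ \tfrac12+2s\epsilon),\qquad(0.9,\ \tfrac12+s'\epsilon),$$
with fresh independent fair signs $s,s'$ in each cycle and a uniform initial phase. This is a stationary chain on six tasks. The first action is optimal in phases 1 and 3. In phase 2, the only $\epsilon$-optimal action is determined by $s$.

Tasks in different phases are at distance at least $0.15$, and so are the two tasks of phase 1. After one default decision, it is therefore valid to allocate $23$ to each action and return the optimal one. Hence $\lambda_0\le46$ for every such $\epsilon$. Three natural strategies instead have rate $\Omega(\epsilon^{-2})$:

- Ignoring the order of the tasks costs $\Omega(\epsilon^{-2})$ in phase 2.
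- Certifying the identity of every task costs $\Omega(\epsilon^{-2})$ in phase 3.
- Stopping as soon as the candidates share a good policy, as PTUM does, collects nothing in phase 1 once the phase is known. It then pays $\Omega(\epsilon^{-2})$ in phase 2.

**Rare switches.** Let $T_m(i,j)=p_m$ for $i\ne j$, with $\log(1/p_m)/\ell\to\alpha\in(0,1]$. Then
$$\lambda_0=\frac{1-\alpha}{k}\sum_{\theta\in\Theta}\chi_\Theta(\theta).$$
Indeed, $P$ is supported on constant sequences. A switch at the current task has rarity $\alpha$, so evidence $1-\alpha$ is needed from that task. This is also enough once the first task has been certified, since every remaining wrong word contains a switch. The cost per task is thus governed by $\log(mp_m/B)$, that is, by the number of switches.

**Slow drift.** Suppose that consecutive tasks of a fixed process are always within distance $\Delta>0$. Allocate $2/r_\epsilon^2$ to every pair of one task. This excludes all tasks at distance at least $r_\epsilon/2$ from it. Its optimal policy is then certified for the next $\lfloor r_\epsilon/(2\Delta)\rfloor$ tasks at arbitrarily small cost. Hence $\lambda_0\le4SA\Delta/r_\epsilon^3$. For $\kappa=0$, TAC achieves this bound without being told that the tasks drift.

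## 7. Conclusion

We determined the first-order sample complexity of sequential transfer with a generative model. One algorithm attains it with no prior knowledge and remains correct on every task sequence.

Several questions remain. Our $o(1)$ terms vanish slowly and depend on the process, and TAC is not computationally efficient. The lower bound is proved only under Assumption 1, and safety only for sequences that do not react to the agent. It would also be useful to find the corresponding rate without a generative model.

## A. Analysis of the Lower Bound

### A.1 Definitions

Extend the process to all integer times. Let $Z$ be the task at time $0$ in cases (a) and (c), and the mode at time $0$ in case (b). Given $Z=z$, the tasks $\theta_1,\theta_2,\dots$ are independent of the earlier ones, and we write $P_m(\cdot\mid z)$ for their law. For fixed $L$, the law of $(Z,\theta_{1:L})$ under $P_m$ converges in total variation to its law under $P$.

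Sets defined below by a quantifier over words are projections of Borel sets, or complements of such projections. They are universally measurable, which is all we need.

### A.2 Lemmas

**Proof of Lemma 1.** Let $G$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $H$. Then $V^\pi_\theta(s)$ is $H$ times the expected reward of the $G$-th transition. Given $G$, compare the laws of the first $G$ transitions under $\theta$ and $\theta'$. Their total variation distance is at most $G|\mathcal Y|\|\theta-\theta'\|/2$, and their divergence is at most $G\max_x\mathrm{KL}(\theta(x),\theta'(x))$.

By the inequalities of Pinsker and Jensen, $\|V^\pi_\theta-V^\pi_{\theta'}\|_\infty$ is at most half of the stated bound. Maximizing over policies gives the same for $V^*$. Adding the two proves the lemma. ∎

**Lemma 2 (Change of measure).** *Fix the law of everything that precedes a window of $t$ tasks. Let $Q_u$ be the law of the run up to the end of the window when its tasks are $u\in\mathbb M^t$. Suppose that the one-query log-likelihood ratios of $w$ against $u$ are at most $G$ in absolute value on all outcomes possible under $w$. Fix allocations $n_{1:t}$, and let $E$ be an event on which pair $x$ of task $j$ is queried at most $\ell n_j(x)$ times, for all $j$ and $x$. Then, for $\xi>0$,*
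$$Q_w(E)\le\exp\Big(\ell\Big[\sum_jI(n_j;w_j,u_j)+\xi\Big]\Big)Q_u(E)+\frac{G^2\sum_j\|n_j\|_1}{\xi^2\ell}.$$

*Proof.* Subtract from the running log-likelihood ratio the divergences of the pairs queried so far. Under $Q_w$, this is a martingale whose increments have conditional variance at most $G^2$. By Doob's inequality, the last term above bounds the probability that it exceeds $\xi\ell$ within $\ell\sum_j\|n_j\|_1$ queries. On the rest of $E$, the likelihood ratio is at most the exponential factor. ∎

**Lemma 3 (Splicing).** *Under Assumption 1, for each $\eta>0$ there are $\tau\ge1$, $\rho>0$ and a set $\mathcal G$ of pairs $(z,w_{1:\tau})$, with $P(\mathcal G)\ge1-\eta$, that have the following property. Let $(z,w_{1:\tau})\in\mathcal G$, $t>\tau$ and $v\in\mathbb M^t$, with $\phi(v)<\infty$ and $\|v_{1:\tau}-w_{1:\tau}\|\le\rho$. Then, for some $0\le i\le\tau$, every neighborhood $U$ of the word $(w_{1:i},v_{i+1:t})$ satisfies*
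$$P_m(U\mid z)\ge e^{-(\phi(v)+o(1))\ell}.$$

*Proof.* The property is preserved when $\tau$ increases or $\rho$ decreases. So it suffices to find, $P$-almost surely, values of $\tau$ and $\rho$ that depend on the realization. In cases (b) and (c), $v$ lies in the support, and we only need $P(U\mid z)>0$.

*Case (a).* Take $\tau=1$, $i=0$ and $\rho<\Gamma$, so that $v_1=w_1$. Then $P_m(v\mid z)\ge T_m(z,w_1)P_m(v)$. Almost surely, $T_m(z,w_1)$ has a positive limit.

*Case (c).* Almost surely $f(z,w_1)>0$. Take $\tau=1$, $i=0$, and $\rho$ such that $f(z,\cdot)>0$ on the points of $\Theta$ within $2\rho$ of $w_1$. Shrink $U$ so that its first coordinates are within $2\rho$ of $w_1$. The stationary marginal is absolutely continuous with respect to the reference measure, and $P(U)>0$. Hence $P(U\mid\theta_1)>0$ on a set of positive reference measure on which $f(z,\cdot)>0$. This gives $P(U\mid z)>0$.

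*Case (b).* Let $F_z\subseteq\mathbb M^{\mathbb N}$ be the support of $P(\cdot\mid z)$ in the product topology. Then $F=\bigcup_zF_z$ is the support of $P$. A finite union of closed nowhere dense sets is nowhere dense, so some $F_{z^*}$ contains a nonempty relatively open subset $O$ of $F$. In particular, $P(O\mid z^*)>0$.

The joint process of modes and tasks is ergodic. So almost surely there is an $i\ge0$ such that the mode at time $i$ is $z^*$ and $w_{i+1:\infty}\in O$. Choose $\tau>i$ and $\rho$ such that $O$ contains every sequence of $F$ whose first $\tau-i$ tasks are within $\rho$ of $w_{i+1:\tau}$.

Let $v$ be as in the statement. Its suffix $v_{i+1:t}$ lies in the support of $t-i$ consecutive tasks, which is the projection of the compact set $F$. The suffix therefore extends to a sequence of $F$, and this sequence lies in $O\subseteq F_{z^*}$. So every neighborhood of $v_{i+1:t}$ has positive probability after mode $z^*$.

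Finally, almost surely, the realized path of modes up to time $i$ has positive probability, and each $w_j$ lies in the support of the law emitted by its mode. The Markov property gives $P(U\mid z)>0$. ∎

Now fix $\eta$, take $\tau,\rho,\mathcal G$ from Lemma 3, and fix $L>\tau$. In this appendix $L$ does not depend on $m$, and for informed agents we read $\kappa=0$.

Cut the first $KL$ tasks into $K=\lfloor m/L\rfloor$ blocks. For a given block, let $z$ be the value of $Z$ just before it, $w$ its tasks and $\pi_t$ the returned policies. Let $n_t(x)$ be the smallest multiple of $\eta$ such that $\ell n_t(x)$ exceeds the number of queries to $x$ in its $t$-th task.

Call the block *deficient* if, for some $t>\tau$ and some $v\in\mathbb M^t$ with $g(v_t,\pi_t)>\epsilon$, one of the following holds:

- (D1) $\|v_{1:\tau}-w_{1:\tau}\|\le\rho$ and $\sum_{j\le t}I(n_j;w_j,v_j)<1-\phi(v)$;
- (D2) $I(n_t;w_t,v_t)<\kappa$.

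**Lemma 4.** *If $\mathbb E[N]=O(m\ell)$, a uniformly random block is deficient with probability at most $2\eta+o(1)$.*

*Proof.* If $B$ bounds the expected number of mistakes, call every block *live*. If $B\to0$ bounds the probability of any mistake, call a block live when no mistake precedes it. In both cases the random block is live with probability $1-o(1)$.

Let $e_m(z)$ be the probability, given $z$, that the block is live and contains a mistake. Then $\mathbb E\,e_m(z)\le B/K\le2Le^{-\ell}$. By Markov's inequality, there is a constant $R$ such that all of the following hold outside an event of probability $2\eta+o(1)$:

- the block is live and uses at most $R\ell$ queries;
- $(z,w_{1:\tau})\in\mathcal G$;
- $e_m(z)\le\ell e^{-\ell}$.

The query bound leaves a finite set of values of $(t,n_{1:t},\pi_t)$, independent of $m$. Fix one, and let $E$ be the event that the block is live and produces it.

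For fixed $z$, let $Q_u$ be the law of the run with a uniform block index, earlier tasks drawn conditionally on $z$, and tasks $u$ in the block. By stationarity and conditional independence, this is the conditional law of the run given $z$ and $w=u$. Note that $Q_u(E)$ depends only on $u_{1:t}$.

Fix $(z,w)$ with $(z,w_{1:\tau})\in\mathcal G$, for which the chosen value satisfies (D1) or (D2). By bounded convergence, it suffices to show that $Q_w(E)\to0$ along those $m$ for which $e_m(z)\le\ell e^{-\ell}$.

*Suppose (D1) holds.* Choose $\xi>0$ such that the evidence is below $1-\phi(v)-3\xi$. The spliced word of Lemma 3 ends in $v_t$ and has no more evidence against it than $v$. Since this evidence is finite and all allocations are positive, every outcome possible under $w_{1:t}$ is possible under the spliced word.

By continuity, the spliced word has a neighborhood $U$ with three properties. On $U$, the log-likelihood ratios are uniformly bounded, the evidence is below $1-\phi(v)-3\xi$, and $\pi_t$ is a mistake for the last task. Therefore
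$$\int_UQ_u(E)\,dP_m(u\mid z)\le e_m(z)\le\ell e^{-\ell}.$$
For large $m$, Lemma 3 then yields $u\in U$ with $Q_u(E)\le\ell e^{-(1-\phi(v)-\xi)\ell}$. Lemma 2 gives $Q_w(E)\le\ell e^{-\xi\ell}+O(1/\ell)$.

*Suppose (D2) holds.* Then $\kappa>0$ and the agent is safe. Take $u=(w_{1:t-1},v_t)$. The law $Q_u$ is a mixture over fixed task sequences, so $Q_u(E)\le B=e^{-(\kappa+o(1))\ell}$. Lemma 2 with $\xi<\kappa-I(n_t;w_t,v_t)$ gives $Q_w(E)\to0$. ∎

### A.3 Proof of Theorem 1

Pass to a subsequence that attains the lower limit, which we may assume finite. Let $c'=\max\{c_\epsilon,1/(2\rho^2)\}$. In each block, modify the decisions $(n_t,\pi_t)$ in order, as follows.

- For $t\le\tau$, add $c'$ to every entry of $n_t$ and use an optimal policy of $w_t$.
- For $t>\tau$, keep the decision if it satisfies (1) within the block. Otherwise, add $c_\epsilon$ to every entry and use an optimal policy of $w_t$.

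The modified decisions always satisfy (1) within their block.

A modification at $t>\tau$ occurs only in a deficient block. To see this, let $v$ violate (1). If its evidence is below $\kappa$, then (D2) holds. Otherwise its evidence is below $1-\phi(v)\le1$. The added $c'$ and Pinsker's inequality then force $\|v_{1:\tau}-w_{1:\tau}\|\le\rho$, so (D1) holds.

By Lemma 4, the expected total of the modified allocations, divided by $KL$, is thus at most
$$\frac{\mathbb E[N]}{KL\ell}+SA\Big(\eta+\frac{\tau c'}L+(2\eta+o(1))c_\epsilon\Big).\tag{4}$$

We claim that the same quantity is at least $(1-o(1))\lambda_\kappa$. Generate the agent's coins and all query outcomes from a seed independent of the tasks. For a fixed seed, each modified decision is a function of the tasks so far.

For a fixed law, almost every seed therefore gives a valid plan of length $KL$. Its cost is at least $\Lambda_{KL}\ge KL\lambda_\kappa$.

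For a finite chain, consider one block. Given its first task, the earlier tasks are independent of the rest of the block. They can thus be generated from that task and an enlarged seed. For large $m$, almost every such seed gives a valid plan of length $L$. Since $P_m\ge(1-o(1))P$ on the finite set $\Theta^L$, its expected cost under $P_m$ is at least $(1-o(1))L\lambda_\kappa$.

This proves the claim. In (4), let $m\to\infty$, then $L\to\infty$, and finally $\eta\to0$. ∎

## B. Analysis of the TAC Algorithm

### B.1 Definitions

The parameters are those of Section 4.1. An audit estimate is *accurate* if it is within $r$ of its task. All audit estimates are accurate except with probability $\min\{B,1\}/(3m)$. For $\rho>0$, let $\phi_\rho(v)=\inf\{\phi(u):\|u-v\|\le\rho\}$.

For the analysis, generate the rough estimates and $\bar n$ test samples per pair in every block, whether or not they are used. Then the cost $C_b(\sigma)$ of table $\sigma$ on block $b$ is always defined. It is independent of that block's audit coin.

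### B.2 Lemmas

**Lemma 5 (Safety).** *On every fixed task sequence, TAC makes at most $B$ mistakes in expectation.*

*Proof.* Runs with an inaccurate audit contribute at most $m\cdot B/(3m)=B/3$. An accurate audit causes no mistake, because $r\le r_\epsilon$. Tasks solved from scratch contribute at most $B/3$. It remains to count the wrong policies that pass (3) while all earlier audits are accurate.

Consider a block with tasks $w$. Condition on the past, the table and all rough estimates of the block. The test samples are then independent and have fixed sizes, each at most $\bar n$.

We use the method of types (Cover & Thomas, 2006, Theorems 11.1.1 and 11.1.4). A sample of size $n$ from a law $p$ on $\mathcal Y$ has at most $(n+1)^{|\mathcal Y|}$ possible empirical laws, and each such law $\hat p$ has probability at most $e^{-n\mathrm{KL}(\hat p,p)}$. Hence, for every $t\le L$ and every $b$,
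$$\Pr\Big[\ell\sum_{j\le t}I(n_j;\hat\theta_j,w_j)\ge b\Big]\le(\bar n+1)^{dL}e^{-b}.$$
A wrong policy must pass (3) for $v=w_{1:t}$. By the choice of $\beta$, this has conditional probability at most
$$\frac{\min\{1,B/\hat\nu(w_{1:t})\}}{3LJ(\ell+1)}.$$

Partition $[0,1]^{dL}$ into $J$ cubes of side at most $r$. Suppose that the block is the $i$-th whose word lies in a given cube, and that $X$ of the earlier $i-1$ were audited. Accuracy gives $c(w_{1:t})\ge X$. Since $X$ is binomial with parameters $i-1$ and $q$,
$$\mathbb E\frac q{1+X}=\frac{1-(1-q)^i}i\le\frac1i.$$
Sum over the $L$ positions, the $J$ cubes and all $i$. The contribution is at most
$$\frac1{3(\ell+1)}\sum_{i=1}^m\min\{1,B/i\}\le\frac1{3(\ell+1)}\int_0^m\min\{1,B/s\}\,ds=\frac B3.\qquad∎$$

**Lemma 6 (Learning a table).** *For any deterministic table $\sigma$, which may depend on $m$, we have $\mathbb E[N]\le\sum_b\mathbb E\,C_b(\sigma)+o(m\ell)$.*

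*Proof.* An audited task costs $O(L^2(\ell+\log m))$ queries. Since $L^2=O(\sqrt{\log m})$ and $q=\log^{-2}m$, audits cost $o(m\ell)$ in expectation. The tasks after the last block cost $O(L\ell)$.

Let $D_b\in\{0,1\}$ be the audit coin and $W_b$ the normalized weights in block $b$. For any $K$ loss vectors in $[0,1]^\Sigma$, exponential weights with our $\zeta$ has regret at most $\sqrt{K\log|\Sigma|/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For the losses $D_bC_b/\bar C$, this gives
$$\sum_bD_b\langle W_b,C_b\rangle\le\sum_bD_bC_b(\sigma)+\bar C\sqrt{K\log|\Sigma|/2}.$$
Take expectations and divide by $q$, using that $D_b$ is independent of $(W_b,C_b)$. The unaudited blocks cost at most $\sum_b\mathbb E\langle W_b,C_b\rangle$ in expectation. Finally,
$$\log|\Sigma|\le L(L+1)^{dL}\log(L^{2SA}A^S)=m^{o(1)},$$
so the regret term divided by $q$ is $\ell m^{1/2+o(1)}$. ∎

**Lemma 7 (Thresholds).** *Fix $L_0$ and $\rho,\xi>0$. With probability $1-o(1)$, the following holds throughout the run. For every word $v$ of length at most $L$ and every nonempty suffix $v'$ of length at most $L_0$, the right side of (3) is at most*
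$$\ell\big(\max\{1-\phi_\rho(v'),\kappa\}+2\xi\big).$$

*Proof.* Partition each $\mathbb M^t$, $t\le L_0$, into finitely many Borel cells of diameter at most $\rho/2$. For a cell $F$, put $\phi_F=\min\{1,\inf_F\phi\}$. For both types of process, $P_m(F)\le e^{-(\phi_F-o(1))\ell}$.

Let $R_F$ count the windows of consecutive tasks that lie inside an audited block and belong to $F$. Then $\mathbb ER_F\le qmP_m(F)$. By Markov's inequality, with probability $1-o(1)$ all audits are accurate and every cell has
$$R_F\le qB\,e^{(1-\phi_F+\xi)\ell}.$$

For large $m$ we have $3r\le\rho/2$. Each archived block counted by $c(v)$ contains a true window within $3r$ of $v'$. The cell $F$ of this window lies within $\rho$ of $v'$, so $1-\phi_F\le\max\{1-\phi_\rho(v'),0\}$. Summing over cells,
$$\frac{c(v)}{qB}\le O(1)\exp\big(\ell[\max\{1-\phi_\rho(v'),0\}+\xi]\big).$$

We also have $1/(qB)\le e^{(\kappa+o(1))\ell}$. This is immediate if $B\ge\log^2m$. Otherwise $\ell\ge\log m-2\log\log m$, and so $\log(1/q)=o(\ell)$. Together with $\beta=o(\ell)$, the two bounds prove the lemma. ∎

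### B.3 Proof of Theorem 2

Safety is Lemma 5. By Lemma 6, it remains to exhibit a cheap table. Fix $\epsilon'<\epsilon$ and $\eta>0$.

**A plan with finitely many decisions.** Choose $L_0$ and a plan of length $L_0$ that is valid at accuracy $\epsilon'$ and costs less than $L_0(\lambda_\kappa(\epsilon')+\eta)$. We may assume that its allocations are bounded. Indeed, switch to default decisions from the first step at which an entry exceeds $R$. This preserves validity, and the added cost vanishes as $R\to\infty$.

Replace each entry $n_t(x)$ by the smallest multiple $n'_t(x)$ of $\eta$ that is at least $n_t(x)+\eta$. The plan now has finitely many decisions, and its cost per task has grown by at most $2SA\eta$.

Taking $v=w_{1:t}$ in (1) shows that $g(w_t,\pi_t)\le\epsilon'$ almost surely. If $g(v_t,\pi_t)\ge\epsilon$, Lemma 1 then gives a pair $x$ with $\mathrm{KL}(w_t(x),v_t(x))\ge(\epsilon-\epsilon')^2/(2H^3)$. Put $3\xi=\eta(\epsilon-\epsilon')^2/(2H^3)$. For almost every $w$, all $t\le L_0$ and all $v$ with $g(v_t,\pi_t)\ge\epsilon$, we obtain
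$$\sum_{j\le t}I(n'_j;w_j,v_j)\ge\max\{1-\phi(v),\kappa\}+3\xi.\tag{5}$$

Choose a constant $C_1$ such that, for large $m$, a task handled with any of these decisions costs at most $C_1\ell$. This includes the rough estimate, rounding the allocation up to multiples of $1/L$, and solving from scratch if needed.

**Stability.** By inner regularity, there is a compact set $\mathcal C\subseteq\mathbb M^{L_0}$ with $P(\mathcal C)\ge1-\eta/C_1$ on which (5) holds. We can take it to be a finite union of compact pieces, on each of which all decisions are constant.

If two pieces have different $t$-th decisions, their projections on the first $t$ tasks are disjoint compact sets. So, for small $\rho>0$:

- (i) words of $\mathcal C$ whose first $t$ tasks are within $2\rho$ have the same $t$-th decision.

For small $\rho$ we also have:

- (ii) if $w\in\mathcal C$, $\hat w\in\mathbb M^t$ is within $\rho$ of $w_{1:t}$, and $g(v_t,\pi_t)\ge\epsilon$, then
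$$\sum_{j\le t}I(n'_j;\hat w_j,v_j)\ge\max\{1-\phi_\rho(v),\kappa\}+2\xi.$$

To prove (ii), suppose that it fails along a sequence $\rho\to0$. Pass to a subsequence on which $t$ and the piece are fixed and on which $w$ and $v$ converge. The function $g$ is continuous, while $\mathrm{KL}$ is jointly lower semicontinuous and $\phi$ is lower semicontinuous. The limit therefore contradicts (5). We fix $\rho$ satisfying (i) and (ii).

**The table.** Cut each block into segments of length $L_0$ and one shorter remainder. At position $t$ of a segment, find a word of $\mathcal C$ whose first $t$ tasks are nearest to the segment's rough estimates. Use its $t$-th decision, with the allocation rounded up to multiples of $1/L$. Treat the remainder in the same way. For large $m$, this defines a table $\sigma$.

Call a full segment *good* if its word lies in $\mathcal C$, all its rough and test estimates are within $\rho$ of the truth, and the event of Lemma 7 holds. Rough estimates use $L\to\infty$ samples per pair, and test estimates use at least $\eta\ell\to\infty$. So each full segment is good with probability at least $1-\eta/C_1-o(1)$.

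On a good segment, (i) shows that the table follows the plan. By (ii) and Lemma 7, the evidence from the segment alone reaches the threshold in (3) for every $v$ with $g(v_t,\pi_t)>\epsilon$. The evidence from earlier segments is nonnegative. Hence every policy is accepted, and the segment costs $\ell\sum_t\|n'_t\|_1+o(\ell)$.

Every other task costs at most $C_1\ell$, and the remainders contain a fraction at most $L_0/L\to0$ of the tasks. The allocations are bounded, and $P_m\to P$ in total variation on $\mathbb M^{L_0}$. Lemma 6 therefore gives
$$\limsup_{m\to\infty}\frac{\mathbb E[N]}{m\ell}\le\lambda_\kappa(\epsilon')+(2+2SA)\eta.$$
Let $\eta\to0$. ∎

## C. Proof of Proposition 1

**Parts 1 and 2.** Apply (1) to $v=(w_{1:t-1},\theta')$. In part 1 this gives $\|n_t\|_1\ge\chi_\Theta(w_t)$. In part 2 it gives $\|n_t\|_1\ge\kappa\chi_{\mathbb M}(w_t)$.

Conversely, choose a nearly optimal pair $(n,\pi)$ in the definition of $\chi_\Theta(w_1)$, or of $\chi_{\mathbb M}(w_1)$. Restricting to rational allocations makes the choice measurable. The first choice is a valid plan of length one in part 1. The second is valid for every process and every $\kappa\le1$.

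**Part 3.** Return an optimal policy of the current task. For each task of the library on which it is a mistake, Lemma 1 gives a pair with divergence above $1/c_\epsilon$. Allocate $c_\epsilon$ to these pairs, of which there are at most $\min\{k-1,SA\}$, and an arbitrarily small amount to the others. This proves the first bound.

For the second, take a valid plan of length $L+L'$. Its first $L$ steps cost at least $\Lambda_L$. We build from it a plan of length $L'+1$. Treat the first task $w_1$ as the $L$-th task of the long plan, and draw the $L-1$ earlier tasks from their conditional law under $P$. On $w_1$, allocate $c$ to every pair and return an optimal policy. Then copy the last $L'$ decisions of the long plan.

This plan is valid for almost every draw. The bound $\kappa$ in (1) is inherited through the words that change only the current task. The bound $1-\phi(v)$ matters only for words in the library. If $v_1\ne w_1$, the first step gives evidence at least $2c\Gamma^2\ge1$. If $v_1=w_1$, prefixing the drawn tasks to $v$ adds no evidence and does not increase its rarity, so the bound is inherited from the long plan.

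Averaging over the draw, the last $L'$ steps of the long plan cost at least $\Lambda_{L'+1}-SAc\ge\Lambda_{L'}-SAc$. Thus $\Lambda_{L+L'}\ge\Lambda_L+\Lambda_{L'}-SAc$. Iterating gives $\Lambda_{jL}\ge j(\Lambda_L-SAc)$, and letting $j\to\infty$ finishes the proof. ∎
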